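# The minimum degree needed for greedy stochastic matching on hypergraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stochastic matching model of Rahme and Moyal, items arrive one by one and leave as soon as their classes form a hyperedge. These authors showed that a complete 3-uniform hypergraph remains stabilizable after disjoint hyperedges are deleted. We determine, up to a constant factor, how much can be deleted from a complete $r$-uniform hypergraph when $r$ is large and the order is at least $r^{10}$. Under uniform arrivals, if each node loses at most a fraction $c(\ln r)^2/r$ of its hyperedges, then every greedy policy is stable. Conversely, one can delete at most a fraction $C(\ln r)^2/r$ at each node so that every non-anticipative greedy policy is unstable. Policies that may idle are known to tolerate a constant fraction. Our sufficient condition extends to arbitrary arrival distributions, with a weighted notion of degree.

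## 1. Introduction

A stochastic matching model describes a platform on which items of various classes arrive at random and wait until they can leave in a compatible group. For groups of two, the compatibilities form a graph. Mairesse and Moyal [8] characterized the arrival distributions for which such a system can be stabilized, and showed that Match the Longest stabilizes all of them. This policy is *greedy*: it never postpones a feasible matching. Other greedy policies may have a smaller stability region [11].

Kidney exchanges along cycles and assemble-to-order systems involve larger groups. With these applications in view, Rahme and Moyal [15] extended the model to hypergraphs, keeping the requirement that policies be greedy. They found many non-stabilizable hypergraphs and two stabilizable families. The first consists of the complete 3-uniform hypergraphs of order at least 4. The second is obtained from those of order at least 5 by deleting pairwise disjoint hyperedges; there, Match the Longest is stable for a set of distributions containing the uniform one. Complete hypergraphs of any rank with uniform arrivals are treated in [12].

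For policies that may *idle*, that is, postpone feasible matchings, stability is now well understood. Mathieu [9] and Nguyen and Bušić [13] proved that some such policy is stable if and only if the arrival distribution is interior to the cone generated by the hyperedges. This does not settle the greedy case. Mathieu [9] gives a hypergraph on seven nodes and arrival rates satisfying this criterion for which no greedy policy is stable.

The purpose of this work is to find how far the deletion result of [15] can be extended. What minimum degree guarantees that greedy matching is stable? We measure the missing hyperedges by the *defect* $\eta$ of an $r$-uniform hypergraph, which is the largest probability that a given node and $r-1$ independent arrivals fail to form a hyperedge. For uniform arrivals and large order, this is essentially the largest fraction of hyperedges missing at a node.

If idling is allowed, known results show that any defect below $1/e$ is harmless (Proposition 1). For greedy policies the critical defect tends to zero with $r$, and we find its order. For all large $r$ we prove the following.

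- For every order $q\ge r^{10}$, there is a hypergraph with $\eta\le 10^{11}(\ln r)^2/r$ under uniform arrivals, on which the buffer grows linearly under **every** non-anticipative greedy policy (Theorem 1).
- For any order and any arrival distribution, if $\eta\le 10^{-3}(\ln r)^2/r$, then **every** such policy is stable (Theorem 2).

Thus greedy matching can fail on almost complete hypergraphs, and a good choice of greedy policy improves the tolerable defect by at most a constant factor. We also give an explicit sufficient condition for every rank (Proposition 2). For $r=3$, uniform arrivals and large order, it allows any 38% of the hyperedges at each node to be deleted. We know of no earlier minimum-degree threshold for greedy policies on hypergraphs. We have not tried to optimize the constants.

Section 2 collects notation and tools, and Section 3 recalls the model. The unstable hypergraphs are constructed in Section 4. The sufficient conditions are proved in Section 5, and Section 6 lists the questions that remain.

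## 2. Preliminary

### 2.1. General notation

We write $[a,b]$ for the set of integers between $a$ and $b$, and $x^+=\max(x,0)$. For a finite set $V$, let $\mathscr M(V)$ be the set of probability measures with support $V$, and let $\mu_{\mathrm u}$ be the uniform one. Throughout, $\ell=\ln r$, and "$r$ large" means that $r$ exceeds an absolute constant.

We use three standard facts.

*Bernstein's inequality.* If $Y$ is binomial with mean at most $t$, then for $0\le u\le t$,
$$\mathbb P(|Y-\mathbb EY|\ge u)\le 2\exp\big(-3u^2/(8t)\big).$$

*Finner's inequality* [4]. Suppose that each of the events $E_1,\dots,E_n$ is determined by a subset of a family of independent random variables, and that each variable lies in at most $k$ of these subsets. Then $\mathbb P(\bigcap_jE_j)\le\prod_j\mathbb P(E_j)^{1/k}$.

*The martingale law of large numbers.* If $(I_k)$ is a sequence of indicators adapted to a filtration $(\mathcal G_k)$, then $\sum_{k\le M}(I_k-\mathbb E[I_k\mid\mathcal G_{k-1}])=o(M)$ almost surely.

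### 2.2. Hypergraphs

All hypergraphs $\mathbb H=(V,\mathcal H)$ are finite and $r$-uniform, with $r\ge2$. The order is $q=|V|$. The minimum degree $\delta(\mathbb H)$ is the least number of hyperedges containing a node.

**Definition 1.** Let $\mu\in\mathscr M(V)$, and let $V_1,V_2,\dots$ be independent with law $\mu$. The *defect* of $(\mathbb H,\mu)$ is
$$\eta(\mathbb H,\mu)=\max_{v\in V}\ \mathbb P\big(\{v,V_1,\dots,V_{r-1}\}\notin\mathcal H\big).$$

A list of $r$ nodes with a repetition never forms a hyperedge. For the uniform measure,
$$1-\eta(\mathbb H,\mu_{\mathrm u})=\frac{(r-1)!\,\delta(\mathbb H)}{q^{r-1}},\qquad\text{so that}\qquad 0\le\eta(\mathbb H,\mu_{\mathrm u})-\Big(1-\frac{\delta(\mathbb H)}{\binom{q-1}{r-1}}\Big)\le\frac{r^2}{q}.\tag{1}$$

If the defect is less than $1/2$, then any two nodes are completed into hyperedges by a common $(r-1)$-set. The hypergraph is then connected, as required in [15].

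## 3. The model

### 3.1. Dynamics and policies

At each time $n\ge1$ an item of class $V_n$ arrives, the $V_n$ being independent with law $\mu$. If the new item and $r-1$ buffered items have classes forming a hyperedge, then one such group leaves at once. Otherwise the new item is stored.

An *admissible policy* $\Phi$ selects the group when there are several. In [15] this choice depends on the ordered list of buffered classes, and possibly on independent randomization, so that this list is a Markov chain. Our estimates also hold when the choice depends on the whole past. Indeed, we only use that the arrivals after time $n$ are independent of the history $\mathcal F_n$.

Let $X_n(v)$ be the number of buffered items of class $v$ at the end of step $n$. Put $X_n(A)=\sum_{v\in A}X_n(v)$ and $\|X_n\|=X_n(V)$. A class $v$ is *present* at time $n$ if $X_n(v)>0$. The initial buffer contains no feasible group, and hence, by induction:

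> **(G)** The set of present classes never contains a hyperedge.

In particular, if $H$ is matched at time $n$, then $V_n\in H$, and $V_n$ is the only element of $H$ that is not present at time $n-1$.

### 3.2. Cycles

Let $\tau_0=0$ and let $\tau_k$ be the time of the $k$-th matching. It is almost surely finite, because $\mu$ has full support. The $k$-th *cycle* consists of the arrivals at times $\tau_{k-1}+1,\dots,\tau_k$. Put
$$\mathcal G_k=\mathcal F_{\tau_k},\qquad x_k=\|X_{\tau_k}\|,\qquad \xi_k=x_k-x_{k-1}=\tau_k-\tau_{k-1}-r.\tag{2}$$
The arrivals after $\tau_k$ are independent with law $\mu$, and are independent of $\mathcal G_k$.

### 3.3. Stability

The model $(\mathbb H,\Phi,\mu)$ is *stable* if the chain is positive recurrent on the states reachable from the empty buffer. For this, it suffices that the buffer empties in finite expected time from every nonempty state.

For comparison, we first record what happens when idling is allowed. The next statement only combines known results. The reduction is the one used for fractional perfect matchings by Alon, Frankl, Huang, Rödl, Ruciński and Sudakov [1] and by Ferber and Jain [3].

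**Proposition 1.** *If $\eta(\mathbb H,\mu)<(1-1/r)^{r-1}$, in particular if $\eta(\mathbb H,\mu)\le 1/e$, then some policy that is allowed to idle makes the system positive recurrent.*

*Proof.* By [9, Theorem 3.1], such a policy exists unless some nonzero $y\in\mathbb R^V$ satisfies $\sum_v\mu(v)y(v)\ge0$ and $\sum_{v\in H}y(v)\le0$ for all $H\in\mathcal H$. Such a $y$ has a positive maximum, say $y(v)=1$. The variables $Z_j=1-y(V_j)$ are then independent and nonnegative, with means at most 1.

Feige's conjecture [2], proved in [5, 14], states that a sum of $n$ such variables is less than $n+1$ with probability at least $(n/(n+1))^n$. But if $\{v,V_1,\dots,V_{r-1}\}\in\mathcal H$, then $Z_1+\dots+Z_{r-1}\ge r$. Hence the defect is at least $(1-1/r)^{r-1}$. ∎

The constant is sharp. Take uniform arrivals and all the $r$-sets that meet a fixed set $T$ of $q/r$ nodes. The vector $y=1-r\mathbf 1_T$ rules out stability under any policy [9, Theorem 3.1], and the defect tends to $(1-1/r)^{r-1}$ as $q\to\infty$.

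## 4. Unstable systems

**Theorem 1.** *Let $r$ be large and $q\ge r^{10}$. There is an $r$-uniform hypergraph $\mathbb H$ of order $q$ with*
$$\eta(\mathbb H,\mu_{\mathrm u})\le10^{11}\,\frac{(\ln r)^2}{r}$$
*such that, under uniform arrivals, for every admissible policy and every initial state,*
$$\liminf_{n\to\infty}\frac{\|X_n\|}{n}\ge\frac{\ln r}{r}\qquad\text{almost surely.}$$

Here is the idea. The nodes are split into blocks $A_0,\dots,A_m$ of decreasing sizes. A rare event forces a matching inside $A_0$, which leaves a surplus in $A_1$. A surplus in $A_i$ makes hyperedges avoiding $A_{i+1},\dots,A_m$ available before those that meet these blocks. A greedy policy must take them, and so passes the surplus on to $A_{i+1}$, where it takes four times longer to clear. One rare event thus denies service to $A_m$ for a number of matchings of order $r/\ell^2$.

### 4.1. The hypergraph

Put $h=\lceil10^6\ell\rceil$, and let $m$ be the largest integer with $4^{m-1}h\le r/(10^3\ell)$. For $i\in[1,m]$ define
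$$t_i=4^{m-i}h,\qquad s_i=5\sqrt{t_i\ell},\qquad c_i=t_i-t_{i+1}-1\ \ (i<m),\qquad c_m=t_m=h.$$
Put also $K=4^{m-2}$ and $\theta=3t_1/r$. For $r$ large,
$$3\le m\le\ell,\qquad 2\le s_i\le\frac{t_i}{200},\qquad\theta\ell\le0.003,\qquad\frac{2r}{10^{11}\ell^2}\le K\le r.\tag{3}$$
By Bernstein's inequality, a binomial variable $Y$ with mean at most $t_i$ satisfies
$$\mathbb P(|Y-\mathbb EY|\ge s_i)\le r^{-5}.\tag{4}$$

Partition $V$ into blocks $A_0,\dots,A_m$, with $|A_i|=\lfloor q(c_i-s_i)/r\rfloor$ for $i\ge1$. Since $\sum_ic_i\le t_1$, we have $|A_0|\ge q(1-t_1/r)$. Choose $B\subset A_0$ with $|B|=\lfloor q\ln K/r\rfloor$, and call its elements *keys*. The *depth* of an $r$-set is the largest $j$ such that it meets $A_j$.

**Definition 2.** Every $r$-set of depth 0 is a hyperedge of $\mathbb H$. An $r$-set $H$ of depth $j\ge1$ is a hyperedge if and only if
$$H\cap B\ne\emptyset,\qquad|H\cap A_j|\le t_j,\qquad|H\cap A_i|\le c_i\quad\text{for }1\le i<j.$$

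If $H$ is a hyperedge of depth $j$ and $1\le i\le j$, then
$$|H\cap(A_i\cup\dots\cup A_m)|\le c_i+\dots+c_{j-1}+t_j=t_i-(j-i).\tag{5}$$
In particular, every hyperedge has at least $r-t_1$ nodes in $A_0$, and at most $t_i$ nodes in $A_i$ for $i\ge1$.

In the rest of this section $\mu=\mu_{\mathrm u}$.

**Lemma 1.** *We have $\eta(\mathbb H,\mu)\le2/K\le10^{11}\ell^2/r$.*

*Proof.* The list $v,V_1,\dots,V_{r-1}$ forms a hyperedge provided that it has no repetition, that some $V_j$ is a key, and that for each $i\ge1$ fewer than $c_i$ of the $V_j$ lie in $A_i$. By (4), one of these conditions fails with probability at most
$$r^2/q+(1-\mu(B))^{r-1}+mr^{-5}.$$
This is $(1+o(1))/K$ as $r\to\infty$. ∎

### 4.2. Forced matchings

Let $S_n(i)$ be the number of classes of $A_i$ present at time $n$. By (G), $S_n(0)\le r-1$.

**Lemma 2.** *Suppose that $H$ is matched at time $n$.*

*(a) Every key present at time $n-1$ belongs to $H$.*

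*(b) If a key is present at time $n-1$, and $S_{n-1}(i)\ge t_i$ for some $i\ge1$, then $H$ has depth at most $i$.*

*Proof.* (a) Since $c_j\le t_j$ for all $j$, replacing a node of a hyperedge by a key outside it gives another hyperedge. If a present key were missing from $H$, substituting it for $V_n$ would contradict (G) at time $n-1$.

(b) Suppose that the depth of $H$ exceeds $i$. By (5), $H\setminus\{V_n\}$ has at least $r-t_i$ nodes in $A_0\cup\dots\cup A_{i-1}$. They are present at time $n-1$, and by (a) they include a key. Choose $r-t_i$ of them, including a key, and add $t_i$ present classes of $A_i$. This gives a hyperedge of depth $i$, contradicting (G). ∎

A hyperedge cannot use a class twice, so we must control classes with several buffered items. Call the arrival at time $n$ a *repeat* if its class is present at time $n-1$ and lies in a block $A_i$ with $S_{n-1}(i)\le r^2$. Call a matching *improper* if it uses a class of $A_0$ of which at least two items were buffered, and *proper* otherwise.

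After a proper matching no key is present, by Lemma 2(a). Moreover, at most $t_1$ classes of $A_0$ are present, since there were at most $r$ of them, counting the arrival, and at least $r-t_1$ have disappeared. The next hyperedge needs $r-t_1$ classes of $A_0$. Therefore:

> **(P)** After a proper matching, no key is present, and the next cycle has more than $r-3t_1=(1-\theta)r$ arrivals.

Put $b_i=c_i+1-3s_i-\theta t_i$. A cycle is *faulty* if it is the first cycle, or follows an improper matching, or contains a repeat, or has fewer than $b_i$ arrivals in $A_i$ for some $i\ge1$.

Let $M_n$ be the number of matchings up to time $n$. Almost surely $M_n\to\infty$, and $M_n\le(n+\|X_0\|)/r$.

**Lemma 3.** *Almost surely, for all large $n$, at most $r^{-5}n$ of the first $M_n$ cycles are faulty.*

*Proof.* Given the past, an arrival is a repeat with probability at most $(m+1)r^2/q\le r^{-7}$. Hence there are at most $r^{-7}n+o(n)$ repeats up to time $n$.

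The sum $\sum_{v\in A_0}(X_n(v)-1)^+$ increases only at repeats, and then by one. It decreases at each improper matching. So there are also at most $r^{-7}n+o(n)$ improper matchings.

Finally, the number of arrivals in $A_i$ during $(1-\theta)r$ steps has mean at least $c_i-s_i-1-\theta t_i\ge b_i+s_i$. By (P) and (4), a cycle following a proper matching has too few arrivals in some block with conditional probability at most $mr^{-5}$. In total there are at most $(2r^{-7}+mr^{-6})n+o(n)$ faulty cycles. ∎

### 4.3. Episodes

A cycle is *dry* if no key arrives during it. It is *keyed* if a key arrives during it, strictly before its last arrival. An *episode* is a run of $K$ consecutive non-faulty cycles, of which the first is dry and the others are keyed. No cycle is both dry and keyed, so distinct episodes are disjoint.

**Lemma 4.** *No matching of an episode has depth $m$.*

*Proof.* Number the cycles of the episode from 1 to $K$. By (P), no key is available for the first matching, so it has depth 0. Let $k_i$ be the largest $k\le K$ such that the first $k$ matchings all have depth at most $i$. Then $1\le k_0\le k_1\le\cdots$. Suppose for a contradiction that $k_{m-1}<K$.

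Fix $i\in[1,m-1]$, and let $n$ be the time of matching number $k_i+1$. This matching has depth greater than $i$, and its cycle is keyed. Lemma 2(b) gives $S_{n-1}(i)\le t_i-1$.

Each matching removes at most $t_i$ classes of $A_i$. So from the start of the episode to time $n-1$, at most $Kt_i\le r^2$ classes of $A_i$ were present at any time. As there are no repeats, each arrival in $A_i$ during this period brought a class that was not present. There were at least $(k_i+1)b_i-1$ such arrivals. Since the first $k_{i-1}$ matchings avoid $A_i$, we get
$$(k_i+1)b_i-1-t_i(k_i-k_{i-1})\le S_{n-1}(i)\le t_i-1,$$
that is,
$$(k_i+1)(t_i-b_i)\ge t_ik_{i-1}.\tag{6}$$

Now $t_i-b_i=t_{i+1}+3s_i+\theta t_i=(1+\varepsilon_i)t_i/4$, where $\varepsilon_i=60\sqrt{\ell/t_i}+4\theta$. By (3) and the definition of $t_i$,
$$\sum_{i=1}^{m-1}\varepsilon_i\le0.06+0.012<0.1.$$
Put $\lambda_i=4/(1+\varepsilon_i)\ge3$. Then (6) gives $k_i\ge\lambda_ik_{i-1}-1$, and so $k_i-\frac12\ge\lambda_i(k_{i-1}-\frac12)$. Multiplying these inequalities,
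$$k_{m-1}\ge\tfrac12\,4^{m-1}e^{-0.1}>K,$$
a contradiction. ∎

*Proof of Theorem 1.* The bound on the defect is Lemma 1. We show that episodes cover nearly a third of all cycles, or more.

A cycle ends at the latest when $r$ distinct classes of $A_0$ have arrived during it. It is therefore dry if the first $r$ distinct classes of $A_0$ to arrive after its start are not keys. For $r$ large, $|B|/(|A_0|-r)\le(1+\theta)\ln K/r$, and (3) gives
$$\mathbb P(\text{cycle }k\text{ is dry}\mid\mathcal G_{k-1})\ge\Big(1-\frac{|B|}{|A_0|-r}\Big)^r\ge\frac{0.99}{K}.$$
By (P) and (3), a cycle following a proper matching fails to be keyed with conditional probability at most
$$(1-\mu(B))^{(1-\theta)r}\le\frac{1.01}{K}.$$

Let $I_k$ be the indicator that cycle $k$ is dry and that each of the next $K-1$ cycles is keyed or follows an improper matching. By successive conditioning, for $r$ large,
$$\mathbb E[I_k\mid\mathcal G_{k-1}]\ge\frac{0.99}{K}\Big(1-\frac{1.01}{K}\Big)^{K-1}\ge\frac1{3K}.$$
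The variable $I_k$ is $\mathcal G_{k+K-1}$-measurable. Applying the martingale law of large numbers to each residue class modulo $K$ gives, almost surely,
$$\sum_{k\le M_n-K+1}I_k\ge\frac{M_n}{3K}-o(n).$$

If $I_k=1$, then an episode starts at cycle $k$ unless one of the $K$ cycles involved is faulty. Each faulty cycle affects at most $K$ values of $k$. By Lemmas 3 and 4 and the disjointness of episodes, at least $M_n/3-K^2r^{-5}n-o(n)$ of the first $M_n$ matchings avoid $A_m$. So for large $n$, the number of matchings that meet $A_m$ is at most
$$\frac{2n}{3r}+\frac n{r^3}+o(n)\le\frac{0.7\,n}{r}.$$
Each of them removes at most $h$ items from $A_m$, whereas $\mu(A_m)\ge(h-s_m-1)/r\ge0.99\,h/r$. Hence, almost surely,
$$\liminf_{n\to\infty}\frac{X_n(A_m)}n\ge\frac{0.29\,h}{r}\ge\frac\ell r.\qquad∎$$

**Remark 1.** By Proposition 1, these systems can be stabilized by idling, so no flow conservation inequality explains their instability. Theorem 1 concerns the uniform measure. It does not assert that $\mathbb H$ is unstable for every measure.

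## 5. Stable systems

In this section $\mathbb H$, $\mu$ and the admissible policy are arbitrary, subject to $\eta=\eta(\mathbb H,\mu)<1$. We use the notation (2), and put
$$f=\frac{\eta}{1-\eta^{1/(r-1)}}.$$
Cycle $k$ is *long* if $\xi_k\ge0$, and *short* if $\xi_k\le-1$.

### 5.1. A condition for every rank

**Lemma 5.** *On the event $\{x_{k-1}>0\}$,*
$$\mathbb P(\xi_k\ge0\mid\mathcal G_{k-1})\le\eta\qquad\text{and}\qquad\mathbb E[(\xi_k+1)^+\mid\mathcal G_{k-1}]\le f.$$

*Proof.* Let $v$ be present at time $\tau_{k-1}$, and let $t\ge r-1$. If $\tau_k-\tau_{k-1}>t$, then by (G) no $r-1$ of the next $t$ arrivals form a hyperedge with $v$. Arrange these arrivals on a circle and consider the $t$ arcs of length $r-1$. Each arrival lies in $r-1$ arcs, so Finner's inequality gives
$$\mathbb P(\tau_k-\tau_{k-1}>t\mid\mathcal G_{k-1})\le\eta^{t/(r-1)}.$$
The first claim is the case $t=r-1$. The second follows by summing over $t\ge r-1$. ∎

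**Proposition 2.** *If $\eta+\eta^{1/(r-1)}<1$, then $(\mathbb H,\Phi,\mu)$ is stable for every admissible $\Phi$.*

*Proof.* The assumption says that $f<1$. By Lemma 5, $(x_k)$ has drift at most $f-1$ until it reaches 0. It therefore does so after at most $x_0/(1-f)$ cycles on average. If $x_k=0$, then $\tau_k=rk-x_0$, so the expected time to empty the buffer is finite. ∎

**Example 1.** For $r=3$ the condition reads $\eta<(3-\sqrt5)/2=0.3819\ldots$ By (1), every admissible policy is stable under uniform arrivals as soon as $\delta(\mathbb H)>\frac{\sqrt5-1}{4}q^2$. For large $q$, one may thus delete any family of triples that contains at most 38% of the triples at each node. The hypergraphs of [15, Theorem 2] lose at most one triple at each node. They have $\eta(\mathbb H,\mu_{\mathrm u})\le3/q$, and satisfy our condition when $q\ge8$.

For large $r$, Proposition 2 covers defects up to $(1+o(1))\ln r/r$, which is a factor of order $\ln r$ short of Theorem 1. Its proof uses only one buffered item. To close the gap, we show that a buffer that has recently grown offers up to order $\ln r$ items that can be used together.

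### 5.2. Bad tuples

A tuple $(y_1,\dots,y_g)$ of nodes is *bad* if
$$\mathbb P\big(\{y_1,\dots,y_g,V_1,\dots,V_{r-g}\}\notin\mathcal H\big)>\tfrac12.$$
The policy decides which items stay in the buffer, so we must control all the tuples within a stretch of arrivals. The second moment computation below is in the spirit of the proof of the spread lemma by Mossel, Niles-Weed, Sun and Zadik [10].

**Lemma 6.** *Let $g\le r/2$ and $C$ be positive integers with $8\eta(8C^2)^g\le1$. Let $Y_1,\dots,Y_{Cr}$ be independent with law $\mu$. Let $\mathcal S$ be a family of pairwise disjoint $g$-subsets of $[1,Cr]$, determined by these variables, such that $Y_S=(Y_j)_{j\in S}$ is bad for every $S\in\mathcal S$. Then*
$$\mathbb E|\mathcal S|\le8\eta(8C^2)^g.$$

*Proof.* Put $\nu=\mathbb E|\mathcal S|$. For each $g$-set $S$ let $\varphi_S=\mathbb P(S\in\mathcal S\mid Y_S)$, and let $Z=\sum_S\varphi_S$, so that $\mathbb EZ=\nu$.

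If $S\cap S'=I$, then $\varphi_S$ and $\varphi_{S'}$ are conditionally independent given $Y_I$. Grouping the pairs $(S,S')$ by their intersection, we obtain
$$\mathbb EZ^2\le\sum_I\mathbb E\psi_I^2,\qquad\text{where}\quad\psi_I=\sum_{S\supset I}\mathbb P(S\in\mathcal S\mid Y_I).$$
We have $\psi_\emptyset=\nu$. For $I\ne\emptyset$, disjointness gives $\psi_I\le1$. Since $\sum_I\mathbb E\psi_I=2^g\nu$, it follows that
$$\mathbb EZ^2\le\nu^2+2^g\nu.$$

For an $r$-subset $U$ of $[1,Cr]$, let $E_U$ be the event that $Y_U$ does not form a hyperedge. Then $\mathbb P(E_U)\le\eta$. As $\varphi_S$ vanishes unless $Y_S$ is bad, we have $\mathbb E[\varphi_S\mathbf 1_{E_U}]\ge\frac12\mathbb E\varphi_S$ whenever $S\subset U$. By the Cauchy–Schwarz inequality,
$$\frac12\sum_{S\subset U}\mathbb E\varphi_S\le\mathbb E[Z\mathbf 1_{E_U}]\le\sqrt{\eta(\nu^2+2^g\nu)}.$$

Each $S$ lies in a fraction at least $p=(2C)^{-g}$ of the sets $U$. Averaging over $U$ gives $p^2\nu^2/4\le\eta(\nu^2+2^g\nu)$. The assumption implies $\eta\le p^2/8$. Hence $\nu\le8\eta\,2^g/p^2$, which is the claim. ∎

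### 5.3. Hypergraphs of large rank

**Theorem 2.** *Let $r$ be large. Let $\mathbb H$ be an $r$-uniform hypergraph of any order, and let $\mu\in\mathscr M(V)$ satisfy*
$$\eta(\mathbb H,\mu)\le10^{-3}\,\frac{(\ln r)^2}{r}.$$
*Then $(\mathbb H,\Phi,\mu)$ is stable for every admissible $\Phi$. From any nonempty initial state, the expected time to empty the buffer is at most $2r\|X_0\|$.*

*Proof.* Let $d$ be the largest integer with $2^{11\cdot2^{d-1}}\le\sqrt r$. For each *scale* $i\in[1,d]$ put
$$g_i=2^{d-i},\qquad C_i=2^{i+3},\qquad\sigma_i=2g_i/C_i.$$
Then $\ell/31<g_1\le\ell$, and $(8C_i^2)^{g_i}=2^{(2i+9)g_i}\le2^{11g_1}\le\sqrt r$. Since $f$ increases with $\eta$, we have $f\le(1+o(1))\ell/1000$. So for $r$ large,
$$f\le g_1/30,\qquad g_1\eta\sqrt r\le10^{-4}.\tag{7}$$

Fix an initial state with $x_0>0$. Let $\kappa$ be the minimum of a fixed positive integer and the first $k$ with $x_k=0$, and put $L=\mathbb E\kappa\ge1$. We prove that $L\le2x_0$. Letting the fixed integer tend to infinity then gives the theorem, as in Proposition 2.

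The event $\{k\le\kappa\}$ lies in $\mathcal G_{k-1}$ and implies $x_{k-1}>0$. By Lemma 5, the expected number of long cycles among the first $\kappa$ is at most $\eta L$, and $\mathbb E\tau_\kappa\le2rL$.

**(i) Marking bad tuples.** For each scale $i$, divide time into consecutive *$i$-windows* of $C_ir$ arrivals. In each $i$-window we select disjoint bad $g_i$-tuples of items as follows. After each arrival, check whether the items that have arrived in this window, and are not yet selected in it, contain a bad $g_i$-tuple. If so, select the first one in a fixed order, and *mark* its items, whether or not they are still buffered.

Any such tuple contains the latest arrival, so none remains after the selection. Thus, at all times, $g_i$ unmarked items from one $i$-window never form a bad tuple.

Let $J_n$ be the number of items marked by time $n$, at any scale. By Lemma 6, the expected number of tuples selected in a window is at most $8\eta\sqrt r$. The event that a window begins no later than $\tau_\kappa$ is independent of the arrivals in that window. The expected number of such $i$-windows is at most $1+\mathbb E\tau_\kappa/(C_ir)\le2L$. Since $\sum_ig_i\le2g_1$, we get from (7)
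$$\mathbb EJ_{\tau_\kappa}\le32\,g_1\eta\sqrt r\,L\le L/20.\tag{8}$$

**(ii) Recent growth shortens the next cycle.** Put $u_k=J_{\tau_k}-J_{\tau_{k-1}}$, and define the Lindley recursions [7]
$$Q^i_0=0,\qquad Q^i_k=\big(Q^i_{k-1}+\xi_k-2u_k-\sigma_i\big)^+.$$
Equivalently,
$$Q^i_k=\max_{0\le j\le k}\Big(x_k-x_j-2(J_{\tau_k}-J_{\tau_j})-\sigma_i(k-j)\Big).$$
As $\sigma_i$ decreases with $i$, we have $0\le Q^1_k\le\dots\le Q^d_k\le x_k$. We claim that
$$\mathbb P(\xi_{k+1}\le-g_i\mid\mathcal G_k)\ge\tfrac12\qquad\text{on }\{Q^i_k>4g_i\}.\tag{9}$$

On this event there is $j<k$ such that $y=x_k-x_j$ and $z=J_{\tau_k}-J_{\tau_j}$ satisfy
$$y>2z+\sigma_i(k-j)+4g_i.\tag{10}$$
At time $\tau_k$ the buffer holds at least $y-z$ unmarked items that arrived after $\tau_j$. Since $\tau_k-\tau_j=r(k-j)+y$, they come from at most $(k-j)/C_i+y/(C_ir)+2$ windows of scale $i$. If each of these windows supplied fewer than $g_i$ of them, we would have
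$$y-z\le\tfrac12\sigma_i(k-j)+\tfrac12y+2g_i,$$
contrary to (10). So the buffer holds a $g_i$-tuple that is not bad. With conditional probability at least $1/2$, it forms a hyperedge with the next $r-g_i$ arrivals. In that case (G) forces a matching within $r-g_i$ steps, which proves (9).

**(iii) The recursions are usually at zero.** Put
$$n_i=\mathbb E\,\big|\{k\in[1,\kappa]:Q^i_{k-1}>0\}\big|.$$
In a short cycle, $Q^i_k\le(Q^i_{k-1}-1)^+$. Thus $Q^i$ is zero before the first long cycle. After each long cycle, it lies in the real interval $(0,4g_i]$ at most $4g_i$ times before the next one. Hence
$$\mathbb E\,\big|\{k\in[1,\kappa]:0<Q^i_{k-1}\le4g_i\}\big|\le4g_i\eta L.\tag{11}$$

At the first scale,
$$Q^1_k-Q^1_{k-1}\le\xi_k^+-g_1\mathbf 1\{Q^1_{k-1}>4g_1,\ \xi_k\le-g_1\}.$$
Sum over $k\le\kappa$ and take expectations. By Lemma 5, (9) and (11),
$$0\le fL-\frac{g_1}2(n_1-4g_1\eta L).$$
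With (7), this gives
$$n_1\le(1/15+4g_1\eta)L.\tag{12}$$

For $i\ge2$, consider $D_k=Q^i_k-Q^{i-1}_k$, which is nonnegative and starts at 0. Since $x\mapsto x^+$ is 1-Lipschitz, we always have $D_k-D_{k-1}\le\sigma_{i-1}$. If $Q^{i-1}_{k-1}=0$ and cycle $k$ is short, then $Q^{i-1}_k=0$, and so
$$D_k-D_{k-1}=Q^i_k-Q^i_{k-1}\le0.$$
If moreover $Q^i_{k-1}>4g_i$ and $\xi_k\le-g_i$, this increment is at most $-g_i$.

By (11), the expected number of $k\le\kappa$ with $Q^{i-1}_{k-1}=0$ and $Q^i_{k-1}>4g_i$ is at least $n_i-n_{i-1}-4g_i\eta L$. Summing the increments of $D$ and using (9), we get
$$0\le\sigma_{i-1}(n_{i-1}+\eta L)-\frac{g_i}2\,(n_i-n_{i-1}-4g_i\eta L).$$
As $2\sigma_{i-1}/g_i=2^{1-i}$, this reads
$$n_i+\eta L\le(1+2^{1-i})(n_{i-1}+\eta L)+4g_i\eta L.$$
The product of the factors $1+2^{1-i}$ over $i\ge2$ is at most $e$. Together with (12) and (7), this yields
$$n_d+\eta L\le e\,(1/15+9g_1\eta)L\le L/5.\tag{13}$$

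**(iv) Conclusion.** The process $x_k-Q^d_k$ is nonnegative and starts at $x_0$. Its $k$-th increment is always at most $2u_k+\sigma_d\le2u_k+1$. If $Q^d_{k-1}=0$ and cycle $k$ is short, the increment equals $\xi_k\le-1$. In all cases it is at most
$$2u_k-1+2\cdot\mathbf 1\{Q^d_{k-1}>0\text{ or cycle }k\text{ is long}\}.$$
Summing over $k\le\kappa$ and using (8) and (13),
$$0\le x_0+\frac L{10}-L+\frac{2L}5=x_0-\frac L2.\qquad∎$$

By (1), Theorems 1 and 2 give the following statement in terms of degrees.

**Corollary 1.** *Let $r$ be large and $q\ge r^{10}$. Consider $r$-uniform hypergraphs of order $q$ under uniform arrivals.*

*(a) If $\delta(\mathbb H)\ge\big(1-\frac{(\ln r)^2}{2000\,r}\big)\binom{q-1}{r-1}$, then every admissible policy is stable.*

*(b) There is a connected $\mathbb H$ with $\delta(\mathbb H)\ge\big(1-10^{11}\frac{(\ln r)^2}{r}\big)\binom{q-1}{r-1}$ on which no admissible policy is stable, although an idling policy is.*

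## 6. Conclusion and perspectives

Let $\eta_{\mathrm{all}}(r)$ be the infimum of the defects of the $r$-uniform pairs $(\mathbb H,\mu)$ for which not all admissible policies are stable. Let $\eta_{\mathrm{best}}(r)$ be the same infimum over the pairs for which none is stable. For large $r$ we have proved
$$10^{-3}\,\frac{(\ln r)^2}r\le\eta_{\mathrm{all}}(r)\le\eta_{\mathrm{best}}(r)\le10^{11}\,\frac{(\ln r)^2}r.$$
The corresponding quantity for idling policies is $(1-1/r)^{r-1}$. The obligation to match at once therefore reduces the tolerable defect by a factor of order $r/(\ln r)^2$.

We do not know whether $\eta_{\mathrm{all}}(r)$ and $\eta_{\mathrm{best}}(r)$ are asymptotically equal. Our construction also needs a very large rank, and the first rank at which the greedy and idling thresholds differ is unknown. For $r=2$ all three thresholds equal $1/2$. For $r=3$, Proposition 2 and the example following Proposition 1 place both greedy thresholds between $(3-\sqrt5)/2$ and $4/9$.

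Finally, greedy policies can also be suboptimal for reward maximization in multi-way matching [6]. It would be interesting to know what degree conditions guarantee in that setting.
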